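# Adversarial Crowdsourcing Beyond Rank-One Matrix Completion: A Computational Threshold for Label Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust rank-one matrix completion recovers the skills of honest crowd workers in the presence of adversaries. We ask whether correct skills give correct labels, and what an efficient algorithm can do when they do not. Suppose each task goes to $k$ of $n$ workers at random, a fraction $\beta<1/2$ of the workers is adversarial, and the others have skill at least $s$. We show that the problem changes character at $\beta_*=2s/(1+s)$. Below $\beta_*$, a polynomial-time algorithm has label error exponentially small in $k$. Above $\beta_*$, the adversaries can leave the workers' correlation matrix exactly rank one and still force error $\Omega(1/k)$ on every method that labels a task from this matrix and the task's own answers.

Above $\beta_*$ we also find a trade-off between the number of tasks and the error. With $n^\lambda$ tasks, where $m/2<\lambda<(m+1)/2$ for an integer $m\ge2$, our algorithm has error $O(k^{-m/2})$. We prove lower bounds of the same order for low-degree and statistical query algorithms, although exponential time still gives exponentially small error.

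## 1 Introduction

In the single-coin Dawid–Skene (D&S) model [2], worker $i$ answers a binary task correctly with probability $(1+s_i)/2$, independently of the other workers. The answers of workers $i$ and $j$ then have correlation $s_is_j$. One can therefore estimate the skills by rank-one matrix completion and label each task by a weighted majority vote [3].

Ma and Olshevsky [1] extended this approach to crowds containing arbitrary adversaries. They treat an adversary as a corrupted row and column of the correlation matrix and recover the rest with their M-MSR algorithm. They suggest assigning tasks at random, so that the revealed entries form a robust graph. Their theorems concern the matrix, and the accuracy of the labels is studied experimentally.

This leaves open how much harm adversaries can do without corrupting the matrix at all. We show that they can turn an exponentially small label error into a polynomially small one. They can do the same while preserving all correlations up to any fixed order. The attack becomes available at twice the fraction of adversaries that breaks majority voting. We also give an algorithm showing that neither this threshold nor the order of the resulting error can be improved by any other attack on polynomial-time methods.

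**Notation and conventions:** $[n]=\{1,\dots,n\}$; $\operatorname{avg}_t$ is the average over all tasks; $\operatorname{sign}(0)=1$ and $0^0=1$. For a set or tuple $J$ of indices, $f^J=\prod_{i\in J}f_i$. The parameters $s,\beta,m,\lambda,k$ are fixed while $n\to\infty$, and "with high probability" means with probability $1-o(1)$. Positive constants $c,C,k_0$ depend only on $s,\beta,m$. Constants $K,K'$ may also depend on $k$ and $\lambda$.

## 2 Related Work

**Crowdsourcing:** Without collusion, the label error decays exponentially in the number of workers per task, and efficient algorithms attain such a decay [4, 5]. Many methods learn the workers' parameters from second or third moments [3, 6].

For arbitrary adversaries, the closest works besides [1] are Kleindessner and Awasthi [7] and Traganitis and Giannakis [8]. The first consistently estimates error probabilities when almost half of the workers collude. The second detects adversaries from second moments. Jagabathula et al. [9] filter workers by disagreement penalties. Steinhardt et al. [10] treat a more general rating problem that allows a dishonest majority, with a workload polynomial in the inverse error. To our knowledge, neither the threshold $2s/(1+s)$ nor the trade-off between tasks and efficiently attainable label error has appeared before.

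**Computational gaps:** The link between $m$-wise independence and sample size $n^{(m+1)/2}$ comes from random constraint satisfaction [11, 12]. We borrow from that literature the Cauchy–Schwarz pairing for tensors of odd order. Moment matching is a standard source of hard instances in robust statistics [13]. Our construction has an additional constraint: the honest answers must have exactly their prescribed law. Our estimation lower bound adapts the cumulant method of Schramm and Wein [14] to the sample-wise degree of Brennan et al. [15], whose argument we also follow for statistical queries.

**Algorithmic tools:** Our reweighting step uses the potential argument of weak regularity and multicalibration [16, 17]. Our final step is a selection by pairwise tests in the manner of Birgé [18].

## 3 Problem Setup and Formulation

There are $n$ workers and $T=\lceil n^\lambda\rceil$ tasks, where $\lambda>1$. The true labels $g_t\in\{\pm1\}$ are independent and uniform.

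**Definition 1.** *In the **random assignment**, each task $t$ independently receives a uniformly random tuple $S_t=(i_{t,1},\dots,i_{t,k})$ of distinct workers. Worker $i\in S_t$ returns $Y_{it}\in\{\pm1\}$. The **record** of the task is $z_t=(S_t,(Y_{it})_{i\in S_t})$.*

**Definition 2.** *Let $0<s<1$ and $0\le\beta<1/2$. An **$(s,\beta)$-crowd** has a set $H$ of at least $(1-\beta)n$ **normal** workers, with skills $s_i\in[s,1]$, fixed before the assignment. Given the assignment and the true labels, the normal answers are independent and $\mathbb P(Y_{it}=g_t)=(1+s_i)/2$. The other workers are **adversaries**. They choose their answers jointly after seeing the assignment, the true labels and all normal answers.*

We write $h\in\{0,1\}^n$ for the indicator of $H$. An algorithm sees the records and outputs $x\in\{\pm1\}^T$. Let $\operatorname{dist}(x,x')$ be the fraction of tasks on which two labelings differ, and let $\operatorname{err}(x)=\operatorname{dist}(x,g)$.

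Suppose all skills equal $s$. When every adversary answers a task wrongly, the average agreement of the answers with the truth drops from $s$ to $(1-\beta)s-\beta$. This reaches $0$, and majority voting breaks down, at $\beta=s/(1+s)$. It reaches $-s$, so that the task looks like an ordinary task with the opposite label, at
$$\beta_*=\frac{2s}{1+s}.$$

Our lower bounds apply to two standard classes of algorithms.

**Definition 3.** *An estimator $F(z_1,\dots,z_T)\in\mathbb R$ of $g_1$ has **degree at most $D$** if it is a sum of functions, each depending on $z_1$ and at most $D$ other records.*

This includes every polynomial of degree at most $D$ in the $n\times T$ matrix of answers, with zeros in the unassigned positions.

**Definition 4.** *Suppose the records are i.i.d. with law $P$. A **statistical query algorithm** adaptively submits real functions $\varphi$ of one record. Each reply is within the standard error $(\operatorname{Var}_P\varphi/T)^{1/2}$ of $\mathbb E_P\varphi$. The algorithm then outputs a rule mapping a record to a label.*

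We study two questions:

(i) How accurate can the labels be if the workers are assessed only through their low-order correlations?

(ii) How accurate can they be if we use all the data, but only polynomial time?

## 4 The Reweight-and-Elect Method

Fix an integer $m\ge2$ with $\lambda>m/2$. We may assume $|H|=(1-\beta)n$, by replacing $\beta$ with $\lfloor\beta n\rfloor/n$ and regarding surplus normal workers as adversaries. Then $h$ belongs to the convex set
$$\mathcal K=\Big\{\rho\in[0,1]^n:\ \sum_i\rho_i=(1-\beta)n\Big\}.$$
Think of $\rho_i$ as our belief that worker $i$ is normal. For $\rho\in\mathcal K$ define
$$M_t=\sum_{i\in S_t}\rho_iY_{it},\qquad x_t(\rho)=\operatorname{sign}(M_t),\qquad G_t(v)=x_t(\rho)\sum_{i\in S_t}(v_i-\rho_i)Y_{it}.\tag{1}$$
Thus $G_t(h)$ is the gap between the vote of the normal workers and our weighted vote. If the $h_i$ were independent Bernoulli$(\rho_i)$ variables, this gap would be of order $\sqrt k$.

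We express that prediction through two kinds of **tests**. For $\theta\in\{0,\dots,k\}$, the margin test and the moment test are, respectively,
$$\Psi_t(v)=\mathbf 1\{|M_t|\le\theta\}\,\big(G_t(v)^2-k\big),\tag{2}$$
$$\Psi_t(v)=(-G_t(v))^m+2|2b_t|^{m-2}\big(G_t(v)^2-k\big),\qquad b_t=|M_t|-\theta.\tag{3}$$
With $\rho$ held fixed, let $\bar\Psi_t$ be the multilinear polynomial in $v$ that agrees with $\Psi_t$ on $\{0,1\}^{S_t}$. Then $\bar\Psi_t(\rho)$ is the mean of $\Psi_t(v)$ for independent $v_i\sim\text{Bernoulli}(\rho_i)$. We say that $\rho$ **passes** the test if
$$\operatorname{avg}_t\Psi_t(h)\le\operatorname{avg}_t\bar\Psi_t(\rho)+e^{-k}.\tag{4}$$

We cannot check (4), because $h$ is unknown. However, its failure has a useful form. Put $f=h-\rho$. Since $\bar\Psi_t$ has degree at most $m$, Taylor's formula gives
$$\Psi_t(h)-\bar\Psi_t(\rho)=(4k)^m\sum_{J\subseteq[k],\ 1\le|J|\le m}c_{t,J}\prod_{a\in J}f_{i_{t,a}},\qquad c_{t,J}=\frac{\partial_J\bar\Psi_t(\rho)}{(4k)^m},\tag{5}$$
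where $\partial_J$ differentiates once in each $v_{i_{t,a}}$, $a\in J$. The coefficients $c_{t,J}$ are computable. They lie in $[-1,1]$, because $|\Psi_t|\le(2k)^m$ on the cube.

So when (4) fails, a known sparse tensor is large at $f$. A spectral subroutine $\mathrm{Directions}(J,(c_t)_t)$, given in Lemma 3, then returns a bounded list of unit vectors, one of which satisfies $\langle u,f\rangle\ge\eta\sqrt n$. Here $\eta>0$ is the constant of that lemma for $\tau=(2e)^{-k}(4k)^{-m}$. We try every direction and let the workers choose among the resulting labelings.

Say that worker $i$ **prefers** $x$ to $x'$ if $\sum_{t:\,i\in S_t}Y_{it}(x_t-x'_t)>0$. Say that $x$ **defeats** $x'$ if more than $n/2$ workers prefer $x$ to $x'$.

> **Algorithm 1: Reweight-and-Elect**
>
> **Input:** the records, $\beta$ and $m$. **Output:** a labeling $\hat x$.
>
> 1. Set $\mathcal P_0=\{(1-\beta)\mathbf 1\}$.
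> 2. For $j=1,\dots,\lceil\eta^{-2}\rceil$, let $\mathcal P_j$ consist of the Euclidean projections of $\rho+\eta\sqrt n\,u$ onto $\mathcal K$. Here $\rho$ ranges over $\mathcal P_{j-1}$, and $u$ ranges over $\mathrm{Directions}(J,(c_{t,J})_t)$ for all tests (2), (3) and all $J$ in (5).
> 3. Set $\mathcal L=\{x(\rho):\rho\in\bigcup_j\mathcal P_j\}$.
> 4. (Election.) Return an $x\in\mathcal L$ minimizing
> $$\operatorname{rad}(x)=\max\{\operatorname{dist}(x,x'):x'\in\mathcal L,\ x\text{ does not defeat }x'\}.$$

The algorithm does not need $s$ and never estimates a skill. The size of $\mathcal L$ is bounded independently of $n$. Counting a singular value decomposition as a polynomial-time operation, the running time is $K\cdot T^{O(1)}$.

## 5 Error Analysis

We start with the guarantees for Algorithm 1. Both hold against every strategy of the adversaries.

**Theorem 1(a).** *Suppose $\beta<\min\{\beta_*,1/2\}$, $\lambda>1$ and $k\ge k_0$. For every $(s,\beta)$-crowd, Algorithm 1 with $m=2$ has $\operatorname{err}(\hat x)\le e^{-ck}$ with high probability.*

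If normal workers are correct at least two thirds of the time, then $\beta_*\ge1/2$, and this covers every $\beta<1/2$. For less accurate workers we have the following bound.

**Theorem 1(b).** *Suppose $\beta<1/2$, $m\ge2$, $\lambda>m/2$ and $k\ge k_0$. For every $(s,\beta)$-crowd, Algorithm 1 has $\operatorname{err}(\hat x)\le Ck^{-m/2}$ with high probability.*

We next describe the attack. Let $\pi_0$ be the law of $h$ under which each worker is independently an adversary with probability $\beta_*$. For $\beta>\beta_*$, let $\pi$ be $\pi_0$ conditioned on there being at most $\beta n$ adversaries. This event has probability $1-o(1)$.

**Theorem 2.** *Suppose $\beta_*<\beta<1/2$ and $m\ge2$, and let all normal skills equal $s$. There are a number $\varepsilon=ck^{-m/2}$ and a strategy for the adversaries, defined for every $h$ and applied independently to each task, with these properties.*

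*(a) For every $h$ and $S_t$, the answers of any $m$ or fewer workers in $S_t$ have exactly the joint law they would have if all workers were normal with skill $s$.*

*(b) If $h\sim\pi$, every rule that predicts $g_t$ from $z_t$ errs with probability at least $\varepsilon-o(1)$.*

The other records do contain information about who the adversaries are. The next theorem says that algorithms in our two classes cannot use it.

**Theorem 3.** *In the setting of Theorem 2, let $h\sim\pi$ and $\lambda<(m+1)/2$. There is $\delta=\delta(k,m,\lambda)>0$ such that:*

*(a) Every estimator $F$ of degree at most $n^\delta$ has $\mathbb E(F-g_1)^2\ge2\varepsilon-o(1)$.*

*(b) For every statistical query algorithm making at most $\exp(n^\delta)$ queries, there are valid replies for which its rule has expected error at least $\varepsilon-o(1)$.*

This obstruction is computational, and it depends on the assignment. Both facts follow from the election step alone.

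**Proposition 1.** *Suppose $\beta<1/2$, $\lambda>1$ and $k\ge k_0$.*

*(a) Under the random assignment, error at most $e^{-ck}$ is attainable with high probability in time $2^{O(n)}T^{O(1)}$.*

*(b) Split the workers at random into teams of sizes between $\log n$ and $2\log n$. Deal the tasks to the teams in turn, and give each task to $k$ random members of its team. Then expected error at most $e^{-ck}+o(1)$ is attainable in polynomial time.*

The table summarizes the random assignment when $2\lambda$ is not an integer and $m=\lfloor2\lambda\rfloor$. All proofs are in the appendices.

| Fraction of adversaries | Polynomial time | Low-degree and query lower bound | Exponential time |
|---|---|---|---|
| $\beta<\min\{\beta_*,1/2\}$ | $e^{-\Omega(k)}$ | | $e^{-\Omega(k)}$ |
| $\beta_*<\beta<1/2$ | $O(k^{-m/2})$ | $\Omega(k^{-m/2})$ | $e^{-\Omega(k)}$ |

### 5.1 Applying the results to rank-one matrix completion

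Take $m=2$ in Theorem 2. Every off-diagonal entry of the population correlation matrix equals $s^2$, whichever workers are adversarial. The completion problem of [1] therefore has no corrupted entry, and its solution gives the correct skill for every normal worker.

However, the matrix does not depend on $h$. Any method that labels a task from this matrix and the task's own record is thus a rule of the kind in Theorem 2(b), and has error $\Omega(1/k)$. Exact knowledge of all moments up to order $m$ still leaves error $\Omega(k^{-m/2})$. These conclusions hold with no restriction on running time.

For example, suppose normal workers are correct 60% of the time. Majority voting fails beyond $\beta=1/6$, Algorithm 1 has exponentially small error for all $\beta<1/3$, and the attack applies for $1/3<\beta<1/2$.

## 6 Discussion and Conclusions

Recovering the normal workers' skills does not suffice for accurate labels. Under random assignment, exponentially small error is attainable efficiently below $2s/(1+s)$. Above it, each further factor $\sqrt n$ in the number of tasks improves our error bound by a factor $\sqrt k$, and low-degree and statistical query algorithms cannot do better. A platform that controls the assignment can avoid this cost by using small teams.

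Theorem 3 is unconditional for the two classes it names. For general polynomial-time algorithms it is evidence of hardness and not a proof, and low-degree predictions have known exceptions [21]. The factor $K$ in our running time is doubly exponential in $k$, so Algorithm 1 is not a practical method, and we report no experiments. We have not settled the boundary cases $\beta=\beta_*$ and $2\lambda\in\mathbb Z$, tasks with more than two classes, or the threshold for adversaries who cannot see the normal answers.

## Broader Impact

A rating platform can pass every pairwise consistency check while some of its labels are being manipulated. Describing such an attack could help a manipulator. It also identifies a defense, namely assigning tasks within small teams.

## A Error Analysis for Reweight-and-Elect

This appendix proves Theorem 1 and Proposition 1. We analyze weighted votes, the election and the spectral subroutine in turn.

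### A.1 Weighted votes and the election

For $w\in[0,1]^n$, put
$$W_t(w)=\sum_{i\in S_t\cap H}w_ig_tY_{it}-\sum_{i\in S_t\setminus H}w_i,\qquad \mu(w)=\mathbb EW_t(w)=\frac kn\Big(\sum_{i\in H}w_is_i-\sum_{i\notin H}w_i\Big).$$
The variables $W_t(w)$ are i.i.d. over $t$. Whatever the adversaries do, $g_t\sum_{i\in S_t}w_iY_{it}\ge W_t(w)$, with equality if $w$ is supported on $H$. Write $\zeta(\gamma)=2e^{-\gamma^2k/8}$.

**Lemma 1.** *For each $w$ and $a>0$, we have $\mathbb P(|W_t(w)-\mu(w)|\ge a)\le2e^{-a^2/(2k)}$. Moreover, fix $\gamma>0$ and suppose $T/n\to\infty$. With high probability, simultaneously for all $w\in[0,1]^n$, at most $\zeta(\gamma)T$ tasks have $W_t(w)<\mu(w)-\gamma k$.*

*Proof.* Given $S_t$, the terms of $W_t(w)$ are independent and lie in $[-1,1]$. Let $\phi_i$ be the moment generating function of worker $i$'s term. Maclaurin's inequality and Hoeffding's lemma give
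$$\mathbb Ee^{uW_t(w)}=\mathbb E\prod_{i\in S_t}\phi_i(u)\le\Big(\frac1n\sum_i\phi_i(u)\Big)^k\le e^{u\mu(w)+ku^2/2}.$$
So each tail is at most $e^{-a^2/(2k)}$.

Round $w$ to a point $\tilde w$ of a grid of spacing at most $\gamma/4$. This changes $W_t$ and $\mu$ by at most $\gamma k/4$ each. A task counted in the lemma therefore has $W_t(\tilde w)<\mu(\tilde w)-\gamma k/2$, an event of probability at most $\zeta(\gamma)/2$. By Hoeffding's inequality, more than $\zeta(\gamma)T$ such events occur with probability at most $e^{-\zeta(\gamma)^2T/2}$. Take a union bound over the at most $(4/\gamma+2)^n$ grid points. ∎

**Lemma 2.** *Suppose $\beta<1/2$ and $T/n\to\infty$. With high probability, for every nonempty list $\mathcal L$, the election returns $\hat x$ with*
$$\operatorname{err}(\hat x)\le C\Big(\min_{x\in\mathcal L}\operatorname{err}(x)+e^{-ck}\Big).$$

*Proof.* Apply Lemma 1 with $\gamma=s(1/2-\beta)/2$. Let $x^*$ be a best labeling in $\mathcal L$, and suppose it does not defeat $x'$. The set $U$ of normal workers who do not prefer $x^*$ to $x'$ has size at least $(1/2-\beta)n$. Hence $\mu(\mathbf 1_U)\ge2\gamma k$.

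Let $R=\{t:x^*_t\ne x'_t\}$. Summing the preference inequalities over $U$ gives
$$\sum_{t\in R}x^*_t\sum_{i\in S_t\cap U}Y_{it}\le0.$$
Put $E=(\operatorname{err}(x^*)+\zeta(\gamma))T$. All but at most $E$ terms of the outer sum are at least $\gamma k$, and every term is at least $-k$. Thus $\gamma k(|R|-E)\le kE$, and so
$$\operatorname{rad}(x^*)\le(1+1/\gamma)\big(\operatorname{err}(x^*)+\zeta(\gamma)\big).$$
The labelings $\hat x$ and $x^*$ cannot both defeat each other. Therefore $\operatorname{dist}(\hat x,x^*)\le\max\{\operatorname{rad}(\hat x),\operatorname{rad}(x^*)\}=\operatorname{rad}(x^*)$. The triangle inequality finishes the proof. ∎

### A.2 The spectral subroutine

We use the matrix Bernstein inequality [19, Theorem 1.6]. Let $X_j$ be independent centered $N\times N$ matrices with $\|X_j\|\le B$. If $\|\sum\mathbb EX_jX_j^\top\|$ and $\|\sum\mathbb EX_j^\top X_j\|$ are at most $V$, then
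$$\mathbb P\Big(\Big\|\sum X_j\Big\|\ge a\Big)\le2N\exp\Big(-\frac{a^2}{2V+2Ba/3}\Big).$$

**Lemma 3.** *Suppose $m\ge2$, $\lambda>m/2$ and $0<\tau\le1$. There are constants $\eta>0$ and $K$, depending only on $m,\lambda,\tau$, such that the assignment has the following property with high probability. Given any $J\subseteq[k]$ with $1\le|J|\le m$ and any $c_1,\dots,c_T\in[-1,1]$, one can compute in polynomial time a list $\mathrm{Directions}(J,(c_t)_t)$ of at most $K$ unit vectors. For every $f\in[-1,1]^n$ with*
$$\Big|\operatorname{avg}_t\,c_t\prod_{a\in J}f_{i_{t,a}}\Big|\ge\tau,\tag{6}$$
*some listed $u$ satisfies $\langle u,f\rangle\ge\eta\sqrt n$.*

*Proof.* There are boundedly many sets $J$, so fix one and put $r=|J|$. We always list $-u$ together with $u$. By the Chernoff bound, with high probability each worker occupies each position in at most $2T/n$ tasks.

If $r=1$, then (6) says that $|\langle w,f\rangle|\ge\tau T$ for a known vector $w$ with entries bounded by $2T/n$. So $u=w/\|w\|$ has $|\langle u,f\rangle|\ge\tau\sqrt n/2$. From now on let $r\ge2$.

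**Step 1: a matrix.** We choose an integer $l\le m$, a number $d$ and an $N\times N$ matrix $A$, where $N=n^l$, such that (6) implies
$$\big|(f^{\otimes l})^\top Af^{\otimes l}\big|\ge\tau^2dN/16.\tag{7}$$
Entrywise, $|A|$ will be at most a sum of independent nonnegative matrices $Z_j$. These will not depend on $(c_t)$, and they will have two properties:

(P1) Every entry of $\sum_j\mathbb EZ_j$ is at most $d/N$.

(P2) With high probability, all row and column sums of every $Z_j$ are at most a number $L\le dn^{-\delta_0}$, where $\delta_0=\delta_0(m,\lambda)>0$.

*Case A: $r=2l$.* Split $(i_{t,a})_{a\in J}$ into halves $I_t,I'_t\in[n]^l$. Set
$$Z_t=e_{I_t}e_{I'_t}^\top,\qquad A=\sum_tc_tZ_t,\qquad d=2T/N,\qquad L=1.$$
Then (7) is immediate. The pair $(I_t,I'_t)$ takes any given value with probability at most $2/N^2$, which gives (P1). Property (P2) holds because $d\ge n^{\lambda-m/2}$.

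*Case B: $r=2p+1$.* Split the tuple as $(j_t,I_t,I'_t)$, where $j_t\in[n]$ and $I_t,I'_t\in[n]^p$. Condition on all the $j_t$, and assume each group $\mathcal T_j=\{t:j_t=j\}$ has size at most $2T/n$. Set $l=2p$, $d=8T^2/(nN)$ and
$$A=\sum_j\ \sum_{t\ne t'\in\mathcal T_j}c_tc_{t'}\,e_{(I_t,I_{t'})}e_{(I'_t,I'_{t'})}^\top.$$
By (6) and Cauchy–Schwarz, for large $n$,
$$(f^{\otimes l})^\top Af^{\otimes l}\ge\sum_j\Big(\sum_{t\in\mathcal T_j}c_tf^{I_t}f^{I'_t}\Big)^2-T\ge\frac{\tau^2T^2}{n}-T\ge\frac{\tau^2T^2}{2n}.$$
This is (7).

Let $Z_j$ be the contribution of $\mathcal T_j$ to $A$ when all $c_t=1$. These matrices are independent under our conditioning. There are at most $2T^2/n$ ordered pairs $(t,t')$, and each hits a given entry with probability at most $4/N^2$. This gives (P1).

The number of $t\in\mathcal T_j$ with a prescribed $I_t$, or a prescribed $I'_t$, is binomial with mean at most $4T/n^{p+1}$. It exceeds $L_0=\max\{24T/n^{p+1},\log^2n\}$ with probability at most $2^{-L_0}$. Each row or column sum of $Z_j$ is at most a product of two such counts. So (P2) holds with $L=L_0^2$, because
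$$d/L\ge\min\{n/72,\ n^{2\lambda-r}/\log^4n\}.$$

**Step 2: few large singular values.** Let $\tilde Z_j=Z_j$ if its row and column sums are at most $L$, and let $\tilde Z_j=0$ otherwise. Then $\|\tilde Z_j\|\le L$. The symmetric nonnegative matrices $\sum\mathbb E\tilde Z_j\tilde Z_j^\top$ and $\sum\mathbb E\tilde Z_j^\top\tilde Z_j$ have row sums, and hence norms, at most $Ld$. Matrix Bernstein with $B=2L$ and $V=Ld$ shows that, with high probability,
$$\Big\|\sum_j(\tilde Z_j-\mathbb E\tilde Z_j)\Big\|\le dn^{-\delta_0/3}.$$

Fix an even integer $q\ge3m/\delta_0$, and let $\|X\|_q=(\operatorname{tr}(XX^\top)^{q/2})^{1/q}$ be the Schatten norm. Expanding the trace shows that $\|X\|_q\le\|X'\|_q$ whenever $|X|\le X'$ entrywise. In particular, (P1) gives $\|\sum\mathbb E\tilde Z_j\|_q\le d$. By (P2), with high probability $\tilde Z_j=Z_j$ for all $j$. On these events, simultaneously for all choices of $(c_t)$,
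$$\|A\|_q\le\Big\|\sum_j\tilde Z_j\Big\|_q\le d+N^{1/q}dn^{-\delta_0/3}\le2d.$$

**Step 3: the list.** Suppose $\|X\|_q\le1$ and $|x^\top Xy|\ge a$, where $\|x\|,\|y\|\le1$. At most $(2/a)^q$ singular values of $X$ exceed $a/2$. The others together contribute at most $a/2$ to $|x^\top Xy|$. So one of the large singular values has a left singular vector $u$ with $|\langle u,x\rangle|\ge(a/2)^{q+1}$.

Apply this to $X=A/(2d)$, with $x=y=f^{\otimes l}/\sqrt N$ and $a=\tau^2/32$. We obtain a bounded list of unit vectors in $\mathbb R^N$. One of them has inner product with $f^{\otimes l}/\sqrt N$ bounded away from zero.

Reshape each listed vector into an $n\times n^{l-1}$ matrix of Frobenius norm one. Apply the same observation with $q=2$, $x=f/\sqrt n$ and $y=(f/\sqrt n)^{\otimes(l-1)}$. The resulting left singular vectors, which do not depend on $f$, form the required list. ∎

**Lemma 4.** *With high probability, for each test (2) or (3), Algorithm 1 generates a vector $\rho$ that passes the test and satisfies $\|h-\rho\|^2\le\beta(1-\beta)n$.*

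*Proof.* The initial vector has $\|h-\rho\|^2=\beta(1-\beta)n$. Suppose $\rho$ fails the test. The sum in (5) has at most $2^k$ terms, so some $J$ satisfies (6) with $f=h-\rho$ and $\tau=(2e)^{-k}(4k)^{-m}$. Let $u$ be the direction supplied by Lemma 3, and let $\rho'$ be the corresponding update. Projection onto $\mathcal K$ does not increase the distance to $h$, so
$$\|h-\rho'\|^2\le\|f-\eta\sqrt n\,u\|^2\le\|f\|^2-\eta^2n.$$
This cannot happen $\lceil\eta^{-2}\rceil$ times in succession. ∎

### A.3 Proof of Theorem 1

*Proof.* By Lemma 2, it suffices to find one labeling in $\mathcal L$ with the stated order of error. Put $\mu=\mu(h)$, so that $s(1-\beta)k\le\mu\le k$. We use two facts. First, by (1),
$$G_t(h)=x_t(\rho)\,g_tW_t(h)-|M_t|.\tag{8}$$
Second, for independent $v_i\sim\text{Bernoulli}(\rho_i)$, the variable $G_t(v)$ is a sum of $k$ independent centered terms, each with range of length at most one. Hence
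$$\mathbb E_vG_t(v)^2\le k,\qquad\mathbb E_v|G_t(v)|^m\le Ck^{m/2}.\tag{9}$$

**Part (a).** Let
$$\gamma=\tfrac14(1-\beta)\big(2s-\beta(1+s)\big).$$
This is positive because $\beta<\beta_*$. Also $2\gamma k\le\mu$, so $\theta=\lceil\mu-2\gamma k\rceil$ lies in $\{0,\dots,k\}$. Take $\rho$ from Lemma 4 for the margin test with this $\theta$, and write $\zeta=\zeta(\gamma)$.

Let $p$ be the fraction of tasks with $|M_t|\le\theta$. If such a task has $W_t(h)\ge\mu-\gamma k$, then (8) gives $|G_t(h)|\ge\gamma k-1$. For $k\ge k_0$ this implies $\Psi_t(h)\ge k$. On every task $\Psi_t(h)\ge-k$, and $\Psi_t(h)=0$ when $|M_t|>\theta$. Lemma 1, (4) and (9) give
$$k(p-\zeta)-k\zeta\le\operatorname{avg}_t\Psi_t(h)\le e^{-k}.$$
Thus $p\le2\zeta+e^{-k}$.

Now consider the tasks with $|M_t|>\theta$. Since $\rho\in\mathcal K$, we have $\|\rho\|^2\ge(1-\beta)^2n$. Therefore
$$\sum_{i\in H}\rho_i=\tfrac12\big(\|h\|^2+\|\rho\|^2-\|h-\rho\|^2\big)\ge(1-\beta)^2n,\qquad\sum_{i\notin H}\rho_i\le\beta(1-\beta)n.$$
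It follows that
$$\mu(\rho)+\mu\ge k(1-\beta)\big(s(1-\beta)-\beta+s\big)=4\gamma k.$$
A wrongly labeled task with $|M_t|>\theta$ has
$$W_t(\rho)\le g_tM_t<-\mu+2\gamma k\le\mu(\rho)-2\gamma k.$$
Lemma 1 holds for all weight vectors at once, so at most $\zeta T$ tasks are of this kind. Hence $\operatorname{err}(x(\rho))\le3\zeta+e^{-k}$.

**Part (b).** Take $\rho$ from Lemma 4 for the moment test with $\theta=\lceil\mu\rceil\ge sk/2$. Put $\xi_t=W_t(h)-\theta$. We claim that on every task
$$\Psi_t(h)\ge(\theta/2)^m\,\mathbf 1\{x_t(\rho)\ne g_t\}-C\big(|\xi_t|+\sqrt k\big)^m.\tag{10}$$
Drop the index $t$ and write $G=G_t(h)$. By (8), $G=\xi-b$ if the label is correct, and $-G=\theta+\xi+|M|$ if it is wrong.

*Case A: correct label and $|b|\le2|\xi|+4\sqrt k$.* Both $|b|$ and $|G|$ are at most $4(|\xi|+\sqrt k)$. So $|\Psi(h)|\le C(|\xi|+\sqrt k)^m$.

*Case B: correct label and $|b|>2|\xi|+4\sqrt k$.* Then $2\sqrt k\le|G|\le2|b|$, so $G^2-k\ge G^2/2$. The second term of (3) is at least $|G|^m$, and $\Psi(h)\ge0$.

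*Case C: wrong label and $\xi\ge-\theta/2$.* Then $-G\ge\theta/2\ge\sqrt k$ for $k\ge k_0$. So $\Psi(h)\ge(\theta/2)^m$.

*Case D: wrong label and $\xi<-\theta/2$.* Then $|\xi|\ge sk/4$. So $|\Psi(h)|+(\theta/2)^m\le2(2k)^m\le C|\xi|^m$.

This proves (10). The $\xi_t$ are bounded and i.i.d. By the tail bound of Lemma 1 and the law of large numbers, $\operatorname{avg}_t(|\xi_t|+\sqrt k)^m\le Ck^{m/2}$ with high probability. By (4) and (9), $\operatorname{avg}_t\Psi_t(h)\le Ck^{m/2}$. Averaging (10) gives
$$(sk/4)^m\operatorname{err}(x(\rho))\le Ck^{m/2},$$
as required. ∎

### A.4 Proof of Proposition 1

*Proof.* (a) Run the election on $\{x(v):v\in\{0,1\}^n\}$, with $x(v)$ defined as in (1). This list contains $x(h)$. Since $\mu(h)\ge sk/2$, Lemma 1 gives $\operatorname{err}(x(h))\le\zeta(s/4)$. Now apply Lemma 2.

(b) Fix $\beta'=(\beta+1/2)/2$. By Chebyshev's inequality, a given team has at most a fraction $\beta'$ of adversaries with probability $1-o(1)$. Its size tends to infinity, and so does its number of tasks per worker. Thus the proof of (a) applies within that team, with $\beta'$ in place of $\beta$, and takes time $2^{O(\log n)}T^{O(1)}$. Average over the teams. ∎

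## B An Attack That Preserves Low-Order Moments

The adversaries will all answer wrongly on a fraction $\varepsilon$ of the tasks. On the other tasks they cancel the effect of this on low-order statistics. We obtain the cancellation by interpolating product measures at complex parameters. Imaginary perturbations of size $k^{-1/2}$ have likelihood ratios bounded independently of $k$, which keeps the resulting measure nonnegative.

### B.1 Proof of Theorem 2

*Proof.* Put $\chi_i=(h_i-1+\beta_*)/\beta_*$. This equals $1$ for a normal worker, satisfies $|\chi_i|\le1/\beta_*$, and has mean zero under $\pi_0$. For a tuple $S$ and complex numbers $\alpha,\sigma$, define
$$R_{\alpha,\sigma}(y)=\prod_{i\in S}\frac{1+y_i\big(\sigma+(\alpha-\sigma)\chi_i\big)}2,\qquad y\in\{\pm1\}^S.$$
This is a complex measure of total mass one. Its marginal on the normal coordinates depends only on $\alpha$, and $R_{\alpha,\alpha}$ does not depend on $h$.

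Both $R_{s,s}$ and $R_{s,-s}$ are probability measures. Under the second, normal coordinates have mean $s$, and adversarial coordinates have mean $-s-2s(1-\beta_*)/\beta_*=-1$.

**The strategy.** Let $\alpha_l=s+l\sqrt{-1}/\sqrt k$ for $l=0,\dots,m$. The Lagrange weights $a_l=\prod_{j\ne l}\frac{-s-\alpha_j}{\alpha_l-\alpha_j}$ satisfy $|a_l|\le(m+2)^mk^{m/2}$ and
$$\sum_la_l\,q(\alpha_l)=q(-s)\quad\text{for every polynomial $q$ of degree at most $m$}.\tag{11}$$
Define
$$\Lambda=(1-\varepsilon)R_{s,s}+\varepsilon R_{s,-s}+\varepsilon\operatorname{Re}\sum_la_l\big(R_{\alpha_l,\alpha_l}-R_{\alpha_l,s}\big).$$

At every $y$, each of $R_{\alpha_l,\alpha_l}/R_{s,s}$ and $R_{\alpha_l,s}/R_{s,s}$ is a product of $k$ factors $1+u\sqrt{-1}$. In each factor $u$ is real and $|u|\le m/(\beta_*(1-s)\sqrt k)$. The modulus of the product is therefore at most $\exp\big(m^2/(2\beta_*^2(1-s)^2)\big)$. Taking $\varepsilon=ck^{-m/2}$ with $c$ small enough, we get $\varepsilon\le1/2$ and
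$$\Lambda\ge\tfrac12R_{s,s}+\varepsilon R_{s,-s}\quad\text{pointwise}.\tag{12}$$

So $\Lambda$ is a probability measure. On the normal coordinates the terms of each difference cancel, and the marginal of $\Lambda$ is the product law with means $s$. This is exactly the law of $(g_tY_{it})_{i\in S_t\cap H}$. The adversaries draw their values $g_tY_{it}$ from $\Lambda$ conditioned on the normal coordinates. Then $(g_tY_{it})_{i\in S_t}$ has law $\Lambda$, given $h$, $S_t$ and $g_t$.

**Part (a).** The answers have law $(\Lambda(y)+\Lambda(-y))/2$. Since $R_{s,-s}(-y)=R_{-s,s}(y)$, this is also the symmetrization of $\Lambda_0+\varepsilon\operatorname{Re}\Delta$, where
$$\Lambda_0=(1-\varepsilon)R_{s,s}+\varepsilon\operatorname{Re}\sum_la_lR_{\alpha_l,\alpha_l},\qquad\Delta=R_{-s,s}-\sum_la_lR_{\alpha_l,s}.\tag{13}$$
Let $J\subseteq S$ with $|J|\le m$. The integral of $y^J$ against $R_{\alpha,s}$ is a polynomial in $\alpha$ of degree at most $m$. By (11), its integral against $\Delta$ is zero. Again by (11), its integral against $\Lambda_0$ is $(1-\varepsilon)s^{|J|}+\varepsilon(-s)^{|J|}$.

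After symmetrization, the moment is $s^{|J|}$ for even $|J|$ and zero for odd $|J|$. These are the moments of a crowd of normal workers, and they determine the law of any $m$ answers.

**Part (b).** Under $\pi_0$, the mean of $R_{s,-s}$ is $R_{-s,-s}$. By (12), given $S_t$ and either value of $g_t$, the law of the answers is at least $\varepsilon(R_{s,s}+R_{-s,-s})$. This common part has mass $2\varepsilon$, so the Bayes error is at least $\varepsilon$. Replacing $\pi_0$ by $\pi$ changes all probabilities by $o(1)$. ∎

## C Lower Bounds for Low-Degree and Query Algorithms

Let $P_h$ be the law of one record under the attack, and put
$$Q=\mathbb E_{h\sim\pi_0}P_h,\qquad\ell_h=P_h/Q-1.$$
By (12), every answer pattern has conditional probability at least $2^{-k-1}(1-s)^k$ given $S$. So all ratios $P_h/P_{h'}$ and $P_h/Q$ lie in $[1/K,K]$, where we fix $K=2^{k+1}(1-s)^{-k}$. Unless marked otherwise, norms and inner products of functions of records are taken under products of $Q$. For a set $A$ of tasks, write $\ell_h^A=\prod_{t\in A}\ell_h(z_t)$.

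We use two standard facts from [20].

- **Hypercontractivity** (Theorem 10.21). Let $\Gamma$ be a polynomial of degree at most $2k$ in independent bits, each taking both values with probability at least $\beta_*$. Then $\|\Gamma\|_{L^D}\le(D/\beta_*)^k\|\Gamma\|_{L^2}$ for $D\ge2$.
- **Orthogonal decomposition** (Section 8.3). A function on a finite product probability space is an orthogonal sum $\varphi=\sum_B\varphi^{=B}$. Here $\varphi^{=B}$ depends only on the coordinates in $B$, and $\mathbb E[\varphi\mid z_B]=\sum_{B'\subseteq B}\varphi^{=B'}$. If $\varphi$ is a sum of functions of at most $D$ coordinates, then $\varphi^{=B}=0$ for $|B|>D$.

### C.1 A bound on likelihood ratios

**Lemma 5.** *For $D\ge2$ there is $\omega\ge0$ with $\omega^2\le K'D^kn^{-(m+1)/2}$ and the following property. If $\pi'\le2K\pi_0$ is a law of $h$, $|X(h)|\le2$ and $1\le|A|\le D$, then*
$$\big\|\mathbb E_{\pi'}[X(h)\,\ell_h^A]\big\|\le\omega^{|A|}.$$

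*Proof.* In (13), $\Lambda_0$ does not depend on $h$. The coefficient of $\chi^J$ in $R_{\alpha,s}(y)$ is $(\alpha-s)^{|J|}$ times a quantity independent of $\alpha$. By (11), $\Delta$ contains no monomial $\chi^J$ with $|J|\le m$. Hence
$$\ell_h(z)=\sum_{J\subseteq S,\ |J|>m}u_J(z)\,\chi^J,$$
with coefficients bounded independently of $n$.

Let $h,h'$ be independent with law $\pi_0$, and put $\Gamma(h,h')=\langle\ell_h,\ell_{h'}\rangle$. This is a polynomial of degree at most $2k$. Its coefficient of $\chi^J\chi'^{J'}$ vanishes unless $j=|J\cup J'|$ lies in $[m+1,k]$. In that case it is at most a constant times $\mathbb P(J\cup J'\subseteq S)\le(k/n)^j$. There are at most $(4n)^j$ such pairs $(J,J')$. The monomials are orthogonal, with bounded norms, so
$$\mathbb E\Gamma^2=O\Big(\sum_{j=m+1}^kn^j\,n^{-2j}\Big)=O\big(n^{-(m+1)}\big).$$
Set $\omega^2=16K^2\|\Gamma\|_{L^D}$. Hypercontractivity gives the stated bound on $\omega$. Finally,
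$$\big\|\mathbb E_{\pi'}[X\ell_h^A]\big\|^2=\mathbb E_{\pi'\times\pi'}\big[X(h)X(h')\Gamma^{|A|}\big]\le16K^2\|\Gamma\|_{L^D}^{|A|}\le\omega^{2|A|}.\qquad∎$$

### C.2 Proof of Theorem 3

*Proof.* Let $\delta=\big((m+1)/2-\lambda\big)/(k+4)$, and let $D$ be the least even integer that is at least $n^\delta$. By Lemma 5, for large $n$,
$$KTD^2\omega^2\le n^{-\delta}.\tag{14}$$

**Part (a).** Fix $z_1$, and write $\mathbb E'$ for expectation given $z_1$. For large $n$ we have $\pi\le2\pi_0$, so the posterior law of $h$ is at most $2K\pi_0$. Put
$$X(h)=\mathbb E[g_1\mid h,z_1]-\mathbb E'g_1,\qquad\varphi=F-\mathbb E'g_1.$$
Given $h$, the other records are independent of $(g_1,z_1)$. Therefore
$$\mathbb E'(F-g_1)^2=\operatorname{Var}(g_1\mid z_1)+\mathbb E'\varphi^2-2\,\mathbb E'[X\varphi].\tag{15}$$

Let $\mathbb E'_h$ average over the posterior of $h$ alone. For $A\subseteq\{2,\dots,T\}$, define functions $\kappa_A$ of $z_A$ recursively by
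$$\mathbb E'_h[X\ell_h^A]=\sum_{B\subseteq A}\kappa_B\,\mathbb E'_h[\ell_h^{A\setminus B}].\tag{16}$$
Then $\kappa_\emptyset=0$. By induction, $\kappa_A$ has $Q$-mean zero in each of its coordinates.

We also have $\|\kappa_A\|\le(r\omega)^r$ when $1\le|A|=r\le D$. Indeed, the two factors in each term of (16) depend on disjoint coordinates, so their norms multiply. Lemma 5 and induction give
$$\|\kappa_A\|\le\omega^r\Big(1+\sum_{j=1}^{r-1}\binom rj(r-1)^j\Big)\le(r\omega)^r.$$

Let $\varphi_h^{=B}$ be the orthogonal components of $\varphi$ under the product of $P_h$. Expanding the likelihood ratio $\prod_{t\ge2}(1+\ell_h(z_t))$ and using (16), we obtain
$$\mathbb E'[X\varphi]=\sum_A\big\langle\varphi,\mathbb E'_h[X\ell_h^A]\big\rangle=\sum_B\mathbb E'_h\Big\langle\varphi,\ \kappa_B\prod_{t\ge2,\,t\notin B}\big(1+\ell_h(z_t)\big)\Big\rangle=\sum_B\mathbb E'_h\big\langle\varphi_h^{=B},\kappa_B\big\rangle.$$
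For the last equality, integrating out the coordinates outside $B$ replaces $\varphi$ by $\sum_{B'\subseteq B}\varphi_h^{=B'}$. Every term with $B'\ne B$ misses a coordinate of $B$, and so is orthogonal to $\kappa_B$ under $Q$.

Only sets with $1\le|B|\le D$ contribute. Moreover, $\|\varphi_h^{=B}\|^2\le K^{|B|}\|\varphi_h^{=B}\|_{P_h}^2$ and $\sum_B\mathbb E'_h\|\varphi_h^{=B}\|^2_{P_h}=\mathbb E'\varphi^2$. Cauchy–Schwarz and (14) give
$$\big(\mathbb E'[X\varphi]\big)^2\le\mathbb E'\varphi^2\sum_{r=1}^D\big(KTD^2\omega^2\big)^r\le2n^{-\delta}\,\mathbb E'\varphi^2.$$
So (15) is at least $\operatorname{Var}(g_1\mid z_1)-2n^{-\delta}$. With $p=\mathbb P(g_1=1\mid z_1)$, this variance is $4p(1-p)\ge2\min\{p,1-p\}$. Averaging over $z_1$ and applying Theorem 2(b) proves (a).

**Part (b).** Fix the algorithm's random bits. Consider the queries it makes when each $\varphi$ receives the reply $\mathbb E_Q\varphi$. These queries and the final rule do not depend on $h$.

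Constant queries are answered exactly. Normalize any other query so that $\mathbb E_Q\varphi=0$ and $\|\varphi\|=1$. Then $\operatorname{Var}_{P_h}\varphi\ge1/K$, so the reply is valid whenever $|\langle\varphi,\ell_h\rangle|\le(KT)^{-1/2}$. By Lemma 5,
$$\mathbb E_\pi\langle\varphi,\ell_h\rangle^D=\big\langle\varphi^{\otimes D},\mathbb E_\pi\ell_h^{\otimes D}\big\rangle\le\omega^D.$$
Since $D$ is even, Markov's inequality and (14) show that the reply is invalid with probability at most $(KT\omega^2)^{D/2}\le n^{-\delta D/2}$.

Let the oracle reply $\mathbb E_Q\varphi$ whenever this is valid, and $\mathbb E_{P_h}\varphi$ otherwise. By a union bound over at most $\exp(n^\delta)$ queries, with probability $1-o(1)$ the algorithm outputs the rule above, which does not depend on $h$. By Theorem 2(b), its expected error is at least $\varepsilon-o(1)$. ∎
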